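# Critical points of constrained fractional set programs and the cost of computing them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every constrained ratio of non-negative set functions has a tight relaxation, which is a ratio of two Lovász extensions. As the global minimum is out of reach, methods for this relaxation aim at stationary points. We ask whether an *exact* stationary point, feasible and at least as good as a given set, can be computed in polynomial time. For Clarke critical points the answer is yes if the denominator is monotone, whatever the numerator and the constraints. This applies to NP-hard problems in community detection and local clustering. Without monotonicity the answer is no: $2^{\Omega(\sqrt n)}$ evaluations are needed, even if the denominator is submodular and the global minimizer is the only critical point. For the weaker notion of a nonlinear eigenvector, the answer is yes for *every* non-negative program.

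## 1. Introduction

Many tasks in network analysis ask for a set that minimizes a ratio of set functions under side constraints, such as a seed set or a bound on the volume. Bühler et al. (2013) showed that any such problem with non-negative numerator and denominator is equivalent to minimizing a ratio of Lovász extensions over the positive orthant. They minimize this ratio with the RatioDCA of Hein & Setzer (2011), which either improves a given feasible set or stops at once.

The relaxation is as hard as the original problem, so one settles for stationarity. The known guarantees are asymptotic. Cluster points of the RatioDCA are nonlinear eigenvectors, a necessary condition for being critical (Hein & Setzer, 2011; Jost et al., 2013). Jost & Zhang (2021) extend the scheme and leave its running time open. The recent power method of Laubmann et al. (2026) converges along a subsequence. For a difference of submodular functions, rather than a ratio, El Halabi et al. (2023) reach a corresponding condition up to an error $\epsilon$ in $O(1/\epsilon)$ iterations.

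Related problems suggest that exact solutions should be hard to obtain. Local search for a difference of submodular functions is PLS-complete (Iyer & Bilmes, 2012), and finding a KKT point of a quadratic program is CLS-complete (Fearnley et al., 2024). For Lipschitz functions, getting near an approximately stationary point can take exponentially many queries (Kornowski & Shamir, 2022). For piecewise affine functions, even testing Clarke stationarity is NP-hard (Tian & So, 2025).

In this paper we show that tight relaxations behave differently. Eigenvectors can always be computed in polynomial time, and so can critical points if the denominator is monotone. An exponentially small violation of monotonicity can make critical points intractable.

## 2. Critical points and eigenvectors of tight relaxations

Let $V$ have $n\ge2$ elements. We write $[X,Y]=\{Z: X\subseteq Z\subseteq Y\}$ and $w(Z)=\sum_{i\in Z}w_i$. Let $H$ be a set function. Adding the elements of $Y\setminus X$ to $X$ in some order, and recording the increment of $H$ caused by each, gives a *marginal vector* of $H$ on $[X,Y]$. If $H(\emptyset)=0$, the Lovász extension is $H(f)=\langle w,f\rangle$, where $w$ is the marginal vector on $[\emptyset,V]$ of an order that sorts $f$ decreasingly. We use the same letter for a set function and its extension.

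**The tight relaxation.** Consider the program
$$\min_{C\subseteq V}\ \frac{R_0(C)}{S(C)}\qquad\text{subject to } M_i(C)\le k_i\ \text{ for all } i,$$
where $R_0,S\ge0$ vanish on $\emptyset$. Following Bühler et al. (2013), let $T(C)=\sum_i\max\{0,M_i(C)-k_i\}$ for $C\ne\emptyset$, let $T(\emptyset)=0$, and put $R=R_0+\gamma T$. The relaxation is
$$\min_{f\in\mathbb R^n_+}Q(f),\qquad Q=R/S,$$
with $Q=\infty$ where $S=0$. Suppose that $T\ge\theta>0$ on non-empty infeasible sets, that $A$ is feasible with $S(A)>0$, and that
$$\gamma\theta>Q(A)\max_C S(C).\tag{1}$$
Then every set with $Q(C)\le Q(A)$ is feasible. It therefore suffices to treat arbitrary non-negative $R,S$ and to return sets that are no worse than $A$.

**Two notions of stationarity.** Call $w$ *complementary* to $f$ if $w\ge0$ and $w_if_i=0$ for all $i$.

**Definition 1.** Let $f\in\mathbb R^n_+$ with $S(f)>0$, and let $\lambda=Q(f)$. Then $f$ is a *critical point* if the Clarke subdifferential $\partial Q(f)$ contains a vector complementary to $f$. Given decompositions $R=R_1-R_2$ and $S=S_1-S_2$ into submodular functions vanishing on $\emptyset$, it is a *nonlinear eigenvector* if such a vector lies in
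$$\partial R_1(f)-\partial R_2(f)-\lambda\big(\partial S_1(f)-\partial S_2(f)\big).$$

We apply both terms to a set $C$ by taking $f=\mathbf 1_C$. Criticality depends only on $Q$, and a critical point is an eigenvector for every decomposition. The eigenvectors are the points at which the RatioDCA stops for a suitable choice of subgradients.

Set functions are given by evaluation oracles. In the upper bounds, their values are integers of absolute value at most a given $K\ge2$, and *polynomial* means polynomial in $n$ and $\log K$.

**Contributions.** Theorem 1 computes a critical set whenever $S$ or $R$ is monotone. It needs no submodularity and no decomposition. Theorem 2 gives the lower bound for general $S$, which also holds for randomized algorithms. Theorem 3 computes an eigenvector for all $R,S$ and all decompositions. We know of no earlier polynomial bound for either task in this generality. Our algorithms differ from the RatioDCA, whose number of iterations we do not bound. They are designed for the analysis, and we make no claim about their practical speed.

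## 3. Critical points of programs with monotone denominator

We write $H_\lambda=R-\lambda S$.

**Theorem 1.** *Let $R,S$ be non-negative, and let at least one of them be non-decreasing. Given $A$ with $S(A)>0$, a critical set $C$ with $Q(C)\le Q(A)$ can be computed in polynomial time.*

The proof builds a certificate of criticality from pieces that stay valid as the objective decreases. Call $[X,Y]$ *ascending* for $H$ if some convex combination of the marginal vectors of $H$ on $[X,Y]$ is non-negative. By concatenating orders we see that
$$[X,Y]\text{ and }[Y,Z]\text{ ascending}\ \Longrightarrow\ [X,Z]\text{ ascending}.\tag{2}$$
The convex hull of the marginal vectors is the Weber set of game theory (Weber, 1988). Its relation to Clarke's subdifferential is known (see Adam & Kroupa, 2015), and the next lemma records it for ratios.

**Lemma 1.** *A set $C$ with $S(C)>0$ is critical if and only if $[\emptyset,C]$ and $[C,V]$ are ascending for $H_{Q(C)}$. If $f$ is critical, then so is every level set $C=\{i:f_i\ge\tau\}$ with $\tau>0$ and $S(C)>0$.*

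*Proof.* Let $\lambda=Q(f)$. On the cone of vectors sorted by a fixed order, $R$ and $S$ are linear. The Clarke subdifferential is the convex hull of the limits of gradients, and a null set may be ignored in forming these limits (Clarke, 1983, Theorem 2.5.1). Hence $S(f)\,\partial Q(f)$ is the convex hull of the marginal vectors of $H_\lambda$ over the orders that sort $f$.

For $f=\mathbf 1_C$, these are the orders that list $C$ first. Each such marginal vector has $w(C)=H_\lambda(C)=0$, so a non-negative convex combination is automatically complementary. This proves the first claim.

For the second, let $w\in S(f)\,\partial Q(f)$ be complementary to $f$. Every order sorting $f$ lists $C$ first, so $H_\lambda(C)=w(C)=0$. Thus $Q(C)=\lambda$, and $w$ certifies $C$. ∎

The next lemma runs the ellipsoid method for submodular minimization on a function that need not be submodular.

**Lemma 2.** *Let $H$ be any integer-valued set function with a given bound on $|H|$. A polynomial procedure $\mathrm{Test}(H,X,Y)$ either finds $Z\in[X,Y]$ with $H(Z)<H(X)$ or correctly reports that $[X,Y]$ is ascending.*

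*Proof.* We may assume $X\ne Y$. Let $\mathcal P$ be the polyhedron of all $p\ge0$ with $\langle w,p\rangle\le-1$ for every marginal vector $w$ on $[X,Y]$.

Given $p\ge0$, order $Y\setminus X$ by decreasing $p$. Let $Z_1\subset Z_2\subset\cdots$ be the resulting chain and $w$ its marginal vector. Then $\langle w,p\rangle$ is a non-negative combination of the numbers $H(Z_j)-H(X)$. If one of them is negative, or if $w=0$, we are done and stop. Otherwise $\langle w,p\rangle\ge0$, and $w$ separates $p$ from $\mathcal P$.

Given a separation oracle and a bound on the encoding length of each defining inequality, a deterministic polynomial algorithm finds a point of a polyhedron or asserts that it is empty (Grötschel et al., 1988, Theorem 6.4.1). Run it on $\mathcal P$. If it returns a point, the chain of that point contains the desired $Z$. If it asserts emptiness, the same run is valid for the polyhedron defined by $p\ge0$ and only the inequalities generated. That polyhedron is thus empty as well. By Farkas' lemma, a convex combination of the generated vectors is non-negative. ∎

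In the following algorithm, $H_{Q(C)}$ is multiplied by $S(C)$ to make it integral.

> **Nested descent**
>
> 1. Set $C\leftarrow A$ and $U\leftarrow V$.
> 2. While $\mathrm{Test}(H_{Q(C)},C,U)$ finds a set $Z$, set $C\leftarrow Z$.
> 3. Set $U\leftarrow C$.
> 4. If $\mathrm{Test}(H_{Q(C)},\emptyset,C)$ finds a set $Z$, set $C\leftarrow Z$ and go to step 2. Otherwise return $C$.

*Proof of Theorem 1.* The function $H_{Q(C)}$ vanishes at $\emptyset$ and at $C$. Hence every set $Z$ found has $S(Z)>0$ and $Q(Z)<Q(C)$. Each update in step 2 enlarges $C$. After an update in step 4 we have $Q(C)<Q(U)$, so step 2 cannot lead back to $U$. Thus $U$ shrinks in every round after the first, and there are $O(n^2)$ tests.

Next, an interval that is ascending for $H_\lambda$ is also ascending for $H_{\lambda'}$ if $0\le\lambda'<\lambda$. Indeed, write its certificate as $r-\lambda s\ge0$, where $r$ and $s$ are the corresponding averages of marginal vectors of $R$ and $S$. Then
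$$r-\lambda's=(r-\lambda s)+(\lambda-\lambda')s=\tfrac{\lambda'}{\lambda}(r-\lambda s)+\big(1-\tfrac{\lambda'}{\lambda}\big)r,$$
and $s\ge0$ or $r\ge0$ by assumption.

Together with (2), this shows by induction that $[U,V]$ is ascending for $H_{Q(C)}$ at all times. At termination $U=C$, and $[\emptyset,C]$ is ascending too. Lemma 1 completes the proof. ∎

The theorem contains the case of a single set function on the cube.

**Corollary 1.** *For every integer-valued $H$ with $H(\emptyset)=0$ and every $A$, one can compute in polynomial time a set $C$ with $H(C)\le H(A)$ such that $\mathbf 1_C$ is a Clarke stationary point of the Lovász extension of $H$ on $[0,1]^n$.*

*Proof.* Add an element $s$. For $X\subseteq V$ put $R(X\cup\{s\})=H(X)+K$ and $R(X)=H(X)+K|X|$. Let $S$ be $1$ on the sets containing $s$ and $0$ on the others. Starting from $A\cup\{s\}$, Theorem 1 gives a critical set $C\cup\{s\}$.

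The increment of $H_\lambda$ at $i\in V$ equals that of $H$, plus $K$ if $i$ precedes $s$. Hence an average of marginal vectors of $H$, over orders listing $C$ first, is non-positive on $C$ and non-negative elsewhere. This is Clarke stationarity on the cube. ∎

## 4. A lower bound for general denominators

Let $P(C)=1$ for $C\ne\emptyset$ and $P(\emptyset)=0$. Theorem 1 applies to $S=P$. We now show that it fails for a tiny modular perturbation of $P$. By Corollary 1, each function $H_\lambda$ is easy on its own, so the difficulty comes from the coupling $\lambda=Q(C)$.

**Theorem 2.** *For every $d\ge2$ there is a family of programs on $n=6d^2+1$ elements, with the single constraint $s\in C$ and with dyadic values of $O(n)$ bits, such that the following holds for every $\gamma\ge1$.*

1. *$S$ is submodular and $|S-P|\le2^{-d}$.*
2. *Up to scaling, the relaxation has exactly one critical point.*
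3. *Every randomized algorithm that evaluates at most $2^d-3$ sets finds this point with probability at most $d\,2^{-d}$ on some member of the family.*

The construction is a binary counter driven by the value of the ratio. Each bit has a register that decodes this value into a word. At certain secret words the register falls into a trap, which changes the ratio so that it encodes the next secret word.

**Registers.** Put $\epsilon=16^{-d}$, $\pi_j=16^{-3dj}$ and $\eta=\pi_{3d+1}$. The ground set consists of $s$ and of registers $V_1,\dots,V_d$ with $6d$ elements each. We describe a subset of a register by variables $x_j,y_j\in\{0,1\}$, $j=1,\dots,3d$. It *spells* the bit $c_j$ in position $j$ if $(x_j,y_j)=(c_j,1-c_j)$. A word $c\in\{0,1\}^{3d}$ has the value $t(c)=\sum_jc_j\pi_j$.

On subsets of $V_k$ define
$$E^k_t=\sum_{j=1}^{3d}\omega_j\Big[x_j\Big(\frac{\pi_j}2+\sum_{l<j}\pi_l(1-y_l)-t\Big)+y_j\Big(t-\frac{\pi_j}2-\sum_{l<j}\pi_lx_l\Big)\Big],$$
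where $\omega_j=\epsilon16^{-j}$ for $j<k$ and $\omega_j=\eta\epsilon16^{-j}$ for $j\ge k$. All quadratic coefficients are non-positive, so $E^k_t$ is submodular. It is a parametric cut function with exponentially many breakpoints, a phenomenon that goes back to Carstensen (1983).

For $|t|\le4$ we have $|E^k_t|\le\epsilon$. The coefficient of $t$ is modular and at most $\epsilon$ in absolute value. With $m^k_t=\min E^k_t$, the function
$$\psi(t)=t+\sum_km^k_t$$
therefore has all its slopes in $[\frac12,\frac32]$. Moreover, $-d\epsilon\le\psi(0)\le0$.

**Lemma 3.** *Let $|t-t(c)|\le\pi_m/8$. Suppose that the first position in which $X\subseteq V_k$ fails to spell $c$ is $j\le m$. Then changing one element of $X$ lowers $E^k_t$ by at least $\omega_j\pi_j/6$.*

*Proof.* Put $u=t-\pi_j/2-\sum_{l<j}c_l\pi_l$. Since $\sum_{l>j}\pi_l\le\pi_j/8$, we have $u\ge\pi_j/4$ if $c_j=1$ and $u\le-\pi_j/4$ if $c_j=0$. At $X$, the coefficients of $x_j$ and $y_j$ are
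$$-\omega_ju-\pi_j\sum_{l>j}\omega_ly_l\qquad\text{and}\qquad\omega_ju-\pi_j\sum_{l>j}\omega_lx_l.$$
As $\sum_{l>j}\omega_l\le\omega_j/15$, correcting a wrong variable gains at least $(\frac14-\frac1{15})\omega_j\pi_j$. ∎

**Traps.** Let $N=2^d-1$. A member of the family is given by words $v_1,\dots,v_N\in\{0,1\}^{2d}$, and $v_0$ is the zero word. Let $c^i$ be the $d$-bit expansion of $i$, most significant bit first, followed by $v_i$. Put $t_i=t(c^i)$, so that $t_0=0$.

For $1\le i\le N$, let $k$ be the position of the last one in the expansion of $i$. Let $i^-$ be obtained by changing this bit to zero. *Trap $i$* is the subset of $V_k$ that spells $c^{i-1}$, and its *depth* is
$$\psi(t_i)-\psi(t_{i^-})\in(0,2\pi_k].$$
The first $k-1$ bits of $i$ and $i-1$ agree, so a trap in $V_k$ is determined by its first $k-1$ positions. Let $D^k(X)$ be the depth of $X$ if $X$ is a trap in $V_k$, and zero otherwise.

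**The program.** The penalty for the constraint is $T(C)=P(C)-|C\cap\{s\}|$. Define
$$G_t(C)=(t-\psi(0))P(C)+\gamma T(C)+\sum_k(E^k_t-D^k)(C\cap V_k).$$
Let $R=G_4$, and let $S$ be the coefficient of $t$. Then $H_\lambda=G_{4-\lambda}$. The function $R_0=R-\gamma T$ is non-negative, and $S$ is $P$ plus a modular function bounded by $d\epsilon\le2^{-d}$. This proves claim 1. All values of $R_0$ and $S$ have $O(d^2)$ bits.

**Lemma 4.** *Let $C$ be critical, $t=4-Q(C)$ and $X_k=C\cap V_k$. Then $s\in C$, $|t|\le1$, and for every $Z\subseteq V_k$*
$$E^k_t(X_k)-D^k(X_k)\le E^k_t(Z)+2\pi_k.$$
*The term $2\pi_k$ can be dropped if no trap other than $Z$ is comparable with $X_k$ under inclusion.*

*Proof.* Some average $w$ of marginal vectors of $G_t$, over orders listing $C$ first, vanishes on $C$ and is non-negative elsewhere. If $s\notin C$, then $w_s=-\gamma$, so $s\in C$. Now $0=G_t(C)=G_0(C)+tS(C)$ with $|G_0(C)|\le\frac12\le S(C)$. Hence $|t|\le1$.

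The total coefficient of $P$ in $G_t$ is $t-\psi(0)+\gamma\ge0$. The increments of $P$ are non-negative on $C$ and zero outside. Let $e$ and $z$ be the corresponding averages of marginal vectors of $E^k_t$ and $D^k$. It follows that $e-z$ is non-positive on $X_k$ and non-negative on $V_k\setminus X_k$. Therefore
$$E^k_t(X_k)-D^k(X_k)=(e-z)(X_k)\le(e-z)(Z)\le E^k_t(Z)-z(Z),$$
where the last step uses submodularity.

All traps have the same size, so a chain contains at most one. If a chain contains a trap of depth $\delta$, its marginal vector for $D^k$ has one entry $\delta$ inside the trap, one entry $-\delta$ outside, and zeros otherwise. If it contains none, the vector is zero. Thus $-z(Z)\le2\pi_k$, and $-z(Z)\le0$ under the additional assumption. ∎

*Proof of Theorem 2.* For claim 2, a set minimizing $Q$ is critical by Lemmas 1 and 2. By Lemma 1 it suffices to show that there is only one critical set. Let $C$, $t$ and $X_k$ be as in Lemma 4, which gives
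$$\big|E^k_t(X_k)-D^k(X_k)-m^k_t\big|\le2\pi_k,\qquad E^k_t(X_k)\le m^k_t+4\pi_k.\tag{3}$$
Let $b_k=1$ if $X_k$ is a trap and $b_k=0$ otherwise. Let $i_k$ be the number with expansion $b_1\dots b_k0\dots0$.

We show by induction on $k$ that $X_k$ and all minimizers of $E^k_t$ spell $b_1\dots b_{k-1}$ in their first $k-1$ positions. For $k=1$ there is nothing to prove. Assume the statement for all $l\le k$.

For such $l$, the set $X_l$ and a minimizer of $E^l_t$ differ only in terms carrying the factor $\eta$. Hence $0\le E^l_t(X_l)-m^l_t\le\eta\epsilon$. If $b_l=1$, then $X_l$ is trap $i_l$. So in both cases $D^l(X_l)=\psi(t_{i_l})-\psi(t_{i_{l-1}})$. These depths telescope, and $G_t(C)=0$ becomes
$$\psi(t_{i_k})-\psi(t)=\sum_{l\le k}\big(E^l_t(X_l)-m^l_t\big)+\sum_{l>k}\big(E^l_t(X_l)-D^l(X_l)-m^l_t\big).$$
By (3) and the bound on the slopes of $\psi$,
$$|t-t_{i_k}|\le2\eta+4\sum_{l=k+1}^d\pi_l.\tag{4}$$
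For $k<d$ the right side is at most $\pi_k/8$. By Lemma 3, a subset of $V_{k+1}$ that fails to spell $b_1\dots b_k$ can be improved by at least $16^{-2d}\pi_k/6>4\pi_{k+1}$. With (3), this completes the induction.

Put $i=i_d$. For $k=d$, (4) gives $|t-t_i|\le2\eta\le\pi_{3d}/8$. By Lemma 3, the unique minimizer in each register is the set $Z$ that spells $c^i$.

Suppose $i<N$, and let $k$ be the position of the last zero of $i$. Then $Z\subseteq V_k$ is trap $i+1$, whereas $X_k$ is not a trap. Every other trap in $V_k$ spells a different bit than $X_k$ in some position below $k$, and is thus incomparable with $X_k$. Lemma 4 gives $E^k_t(X_k)\le E^k_t(Z)$, a contradiction. Hence all $b_k$ equal one and $X_k$ is trap $i_k$, which determines $C$. In particular, $X_d$ is trap $N$.

For claim 3, choose the $v_i$ independently and uniformly. By averaging, we may assume that the algorithm is deterministic. Count the support of its output as one more query, so that there are at most $N-1$ queries.

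Answer the $q$-th query as if only traps $1,\dots,q$ existed. The $q$-th query then depends only on $v_1,\dots,v_{q-1}$. To hit a trap $i>q$, one of its registers must spell $i-1$ followed by $v_{i-1}$. This has probability at most $d\,4^{-d}$. So with probability at least $1-d\,2^{-d}$ it never happens. In that event all answers are correct and trap $N$ is never hit, so the algorithm fails. ∎

Access to a decomposition does not help here. For a large constant $c$, the functions $R_2(C)=c|C|(n-|C|)$ and $R_1=R+R_2$ are submodular and reveal no more than $R$.

## 5. Nonlinear eigenvectors of arbitrary programs

The weaker notion of stationarity requires no monotonicity.

**Theorem 3.** *Let $R=R_1-R_2$ and $S=S_1-S_2$ be non-negative, with $R_1,R_2,S_1,S_2$ submodular. Given $A$ with $S(A)>0$, an eigenvector $\mathbf 1_C$ with $Q(C)\le Q(A)$ can be computed in polynomial time.*

We first express the eigenvector condition in terms of moves between sets. We then use $S\ge0$ to adapt the nested descent of Section 3, and finally combine it with a scaling scheme.

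**Moves.** For $C\subseteq X\subseteq U$ and $B=X\setminus C$, put
$$\begin{aligned}a_U(C,X)&=R_1(X)-R_1(C)+R_2(U\setminus B)-R_2(U),\\ b_U(C,X)&=S_2(X)-S_2(C)+S_1(U\setminus B)-S_1(U).\end{aligned}$$
For $X\subseteq C$, put
$$\begin{aligned}a(C,X)&=R_1(X)-R_1(C)+R_2(C\setminus X),\\ b(C,X)&=S_2(X)-S_2(C)+S_1(C\setminus X).\end{aligned}$$
Let $\lambda\ge0$. If $a+\lambda b<0$, we call $C\to X$ an *upward $\lambda$-move in $U$* or a *downward $\lambda$-move*, respectively. Both $a$ and $b$ are submodular in $X$. A move can thus be found, if one exists, by one submodular minimization, which takes polynomial time (Grötschel et al., 1988).

In both cases submodularity gives
$$a\ge R(X)-R(C),\qquad b\ge S(C)-S(X).\tag{5}$$
Hence a $Q(C)$-move leads to a set with $Q(X)<Q(C)$.

Call $C$ *$\lambda$-closed in $U$* if it has no upward $\lambda$-move in $U$. The values of $\lambda$ with this property form an interval. For $C\subseteq U\subseteq W$ and $X\in[C,W]$,
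$$a_W(C,X)\ge a_U(C,X\cap U)+a_W(U,X\cup U),\quad\text{and likewise for }b.\tag{6}$$
This is submodularity of $R_1$ on the pair $X,U$ and of $R_2$ on the pair $W\setminus B,U$. In particular, being $\lambda$-closed is transitive.

The next lemma is a form of the sandwich theorem of Frank (1982).

**Lemma 5.** *Let $\lambda=Q(C)<\infty$. If $C$ has no downward $\lambda$-move and is $\lambda$-closed in $V$, then it is an eigenvector.*

*Proof.* Let $F=R_1+\lambda S_2$ and $G=R_2+\lambda S_1$, so that $F(C)=G(C)$. By assumption, $F(X)+G(C\setminus X)$ is minimized over $[\emptyset,C]$ at $\emptyset$. Likewise, $F(X)+G(V\setminus(X\setminus C))$ is minimized over $[C,V]$ at $C$. By Lemma 2, each interval is ascending for its function.

A marginal vector of either function is a marginal vector of $F$ minus that of $G$ for the reversed order. We thus obtain $x\in\partial F(\mathbf 1_C)$ and $y\in\partial G(\mathbf 1_C)$ with $x\ge y$. Since $x(C)=y(C)$, the vector $x-y$ is complementary to $\mathbf 1_C$. ∎

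The non-negativity of $S$ enters through the following inequalities.

**Lemma 6.** *Let $X_0\subseteq\dots\subseteq X_m\subseteq U$, $b_t=b_U(X_{t-1},X_t)$ and $I\subseteq\{1,\dots,m\}$. Then*
$$\sum_{t\in I}b_t\ge-S(U),\tag{7}$$
$$b(U,X_0)+\sum_{t\in I}b_t\ge S(U)-S(X_m).\tag{8}$$

*Proof.* Let $D$ and $D'$ be the unions of the sets $X_t\setminus X_{t-1}$ over $t\in I$ and $t\notin I$, respectively. Put $\sigma=\sum_{t\in I}\big(S_2(X_t)-S_2(X_{t-1})\big)$. Diminishing returns give
$$\sum_{t\in I}b_t\ge\sigma+S_1(U\setminus D)-S_1(U),$$
$$\sigma\ge S_2(U)-S_2(U\setminus D),\qquad\sigma\ge S_2(X_m)-S_2(X_0)-S_2(D').$$
The first bound on $\sigma$ yields $\sum_Ib_t\ge S(U\setminus D)-S(U)$, which implies (7). Two further uses of submodularity give
$$S_1(U\setminus X_0)+S_1(U\setminus D)-S_1(U)\ge S_1\big(D'\cup(U\setminus X_m)\big)\ge S_1(D')+S_1(U)-S_1(X_m).$$
With the second bound on $\sigma$, the left side of (8) is at least $S(D')+S(U)-S(X_m)$. ∎

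**Descent inside a set.** Improving a set within its own subsets is the idea of Lang & Rao (2004) for quotient cuts. In our setting it takes the following form.

**Lemma 7.** *Let $S(U)>0$. A polynomial procedure $\mathrm{Shrink}(U)$ returns $C\subseteq U$ with $\lambda=Q(C)\le Q(U)$ such that $C$ has no downward $\lambda$-move, is $\lambda$-closed in $U$, and satisfies*
$$\lambda\,b_U(C,X)\ge R(C)-R(U)\qquad\text{for all }X\in[C,U].\tag{9}$$
*In particular, $R(C)\le R(U)$.*

*Proof.* Let $\mu=Q(U)$. If $U$ has no downward $\mu$-move, return $U$. Otherwise make such a move $U\to X_0$. Then make upward $0$-moves and $\mu$-moves in $U$ as long as possible, ending at $U'=X_m$.

Each upward move has $a_t<-\mu\min\{b_t,0\}$. Let $I=\{t:b_t<0\}$, and let $\beta$ be the left side of (8). Summing (5) over all moves gives
$$R(U')-R(U)<-\mu\beta.$$
By (8), this implies $R(U')<\mu S(U')$. Hence $Q(U')<\mu$ and $U'\subsetneq U$.

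For $X\in[U',U]$, extend the chain by $X$ and $U$, and add the step $U'\to X$ to $I$. Then (8) gives $\beta+b_U(U',X)\ge0$, and so $\mu\,b_U(U',X)\ge R(U')-R(U)$. Taking $X=U'$ shows that the right side is non-positive. The inequality therefore also holds with any $\lambda\in[0,\mu]$ in place of $\mu$. For these $\lambda$, the set $U'$ is also $\lambda$-closed in $U$.

Return $\mathrm{Shrink}(U')$. The claims follow by induction and (6). In total, $O(n^2)$ minimizations are used. ∎

**Working in a window.** Elements outside $U$ may become attractive when the ratio decreases. To anticipate this we also make moves for a slightly smaller parameter, although they can increase $Q$. Put
$$\kappa=2n^2,\qquad\ell=\lceil\kappa\log_2K\rceil+1,\qquad h=6n\kappa\ell,\qquad L=(n+1)h.$$

**Lemma 8.** *Let $0<\lambda_0=Q(C_0)<\infty$, and let $\nu\in(0,1/L]$ be rational. With polynomially many submodular minimizations, one finds either a set with $Q\le(1-\nu)\lambda_0$ or an eigenvector with $Q\le(1+L\nu)\lambda_0$.*

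*Proof.* Let $\alpha=(1-\nu)\lambda_0$ and $\lambda_k=(1+kh\nu)\lambda_0$. We maintain sets $C\subseteq W$, starting with $C_0$ and $V$. Write $\lambda=Q(C)$ and $\rho(X)=R(C)+a_W(C,X)$.

For distinct $i,j\in W\setminus C$, let $X_{ij}$ minimize $a_W(C,X)+(1-\nu)\lambda\,b_W(C,X)$ over all $X\in[C,W]$ with $i\in X$ and $j\notin X$. The *candidates* are $W$ and the sets $X_{ij}$.

> **Window.** While $Q(C)>\alpha$, execute the first step that applies. Return $C$ when the loop ends.
>
> 1. Starting from $C$, make upward $\alpha$-moves and $\lambda_{|W|}$-moves in $W$ as long as possible, reaching $W'$. If $W'\ne W$, set $W\leftarrow W'$. The set $C$ is not changed.
> 2. If $Q(W)\le\lambda_{|W|+1}$, return $\mathrm{Shrink}(W)$.
> 3. If there is an upward $\lambda$-move $C\to X$ in $W$, set $C\leftarrow X$.
> 4. If a candidate $X$ gives a $(1-\nu)\lambda$-move and has $\rho(X)\ge R(C)/n^2$, set $C\leftarrow X$.
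> 5. Let $C'=\mathrm{Shrink}(C)$ and $\lambda'=Q(C')$. If $\lambda'\le(1-\nu)\lambda$, set $C\leftarrow C'$. Otherwise, if there is an upward $\lambda'$-move $C'\to X$ in $W$, set $C\leftarrow X$. Otherwise return $C'$.

By transitivity, $W$ is always closed in $V$ for all parameters in $[\alpha,\lambda_{|W|+1}]$. While the loop runs we have $1\le R(C)\le K$. Consider the potential
$$\Pi(C)=\ln Q(C)+\kappa\nu\ln R(C).$$
We show by induction that step 3 raises $\Pi$ by at most $\nu/(2n)$, that step 4 does not raise it, and that an update in step 5 lowers it by at least $\nu$.

Steps 3 and 4 enlarge $C$, so at most $n$ of them occur without an intervening step 5. After $q$ executions of step 5, the induction hypothesis thus gives
$$\ln Q(C)\le\ln\lambda_0+\ell\nu-q\nu/2.\tag{10}$$
Since $\ell\nu\le1$, it follows that $\lambda\le(1+2\ell\nu)\lambda_0\le\lambda_1$.

Suppose that steps 1 and 2 do not apply. Then the moves of step 1 lead from $C$ to $W$, and each has $a_t+\alpha b_t\le-(\lambda_{|W|}-\alpha)\min\{b_t,0\}$. Summing with (5) and (7) yields
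$$R(W)-\lambda_{|W|}S(W)\le R(C)-\alpha S(C)\le3\ell\nu\lambda_0S(C).$$
As $R(W)\ge\lambda_{|W|+1}S(W)$, the left side is at least $h\nu\lambda_0S(W)$. Hence
$$S(W)\le S(C)/(2n\kappa).\tag{11}$$

*Step 3.* Here $Q$ decreases. By (5), (7) and (11),
$$R(X)\le R(C)+\lambda S(W)\le\big(1+\tfrac1{2n\kappa}\big)R(C).$$
So $\Pi$ grows by at most $\nu/(2n)$.

*Step 4.* As step 3 does not apply, the move has $a+\lambda b\ge0>a+(1-\nu)\lambda b$. Thus $b>0>a$, and $x=\rho(X)/R(C)$ lies in $[n^{-2},1)$. By (5),
$$R(X)\le xR(C),\qquad(1-\nu)\lambda S(X)\ge(1-\nu)R(C)+a=(x-\nu)R(C).$$
Since $x-\nu\ge1/\kappa$, we obtain
$$\frac{Q(X)}\lambda\le1+\frac{\nu(1-x)}{x-\nu}\le1+\kappa\nu\ln\frac1x.$$
So $\Pi$ does not grow.

*Step 5.* We first show that every upward $(1-\nu)\lambda$-move $C\to Y$ in $W$ has $\rho(Y)<R(C)/4$. For $Y=W$ this holds because step 4 does not apply. Otherwise, for $i\in Y\setminus C$ and $j\in W\setminus Y$, the candidate $X_{ij}$ also gives a move, and so $\rho(X_{ij})<R(C)/n^2$. There are at most $n^2/4$ such pairs, and $Y=\bigcup_i\bigcap_jX_{ij}$. The function $\rho$ is submodular, and it is non-negative by (5). It is therefore subadditive under both unions and intersections, which proves the bound.

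If $C$ is replaced by $C'$, then $\Pi$ drops by at least $\nu$, because $R(C')\le R(C)$.

Suppose instead that $C$ is replaced by $X$. The set $C'$ is $\lambda'$-closed in $C$, so by (6) the step $C\to X\cup C$ is a $\lambda'$-move in $W$. Let $a,b$ be its values. Since $a+\lambda b\ge0$, we have $b>0$, and it is also a $(1-\nu)\lambda$-move. Hence $\lambda b\ge-a>\frac34R(C)$. Using (5), (6) and (9),
$$R(X)<R(C')-\lambda'b_W(C',X)\le R(C)-\lambda'b\le R(C)/2.$$
As $Q(X)<\lambda$, the potential drops by at least $\kappa\nu\ln2\ge\nu$. This completes the induction.

By (10), step 5 is executed $O(\ell)$ times. Step 1 changes $W$ at most $n$ times, so there are $O(n\ell)$ iterations.

Consider a returned set of value $\mu>\alpha$. It comes from step 2 or step 5, so $\mu\le\lambda_{|W|+1}\le(1+L\nu)\lambda_0$. It has no downward $\mu$-move and is $\mu$-closed in $W$, hence also in $V$. By Lemma 5 it is an eigenvector. ∎

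It remains to pay for the possible loss in Lemma 8 with the improvement already gained over $A$.

*Proof of Theorem 3.* If $A$ has no $Q(A)$-move, downward or upward in $V$, return $A$. Otherwise one move gives $C$ with $Q(C)<Q(A)$. Whenever $Q(C)=0$ we return $C$, which is an eigenvector by (5) and Lemma 5.

Otherwise apply Lemma 8 to $C$ with $\nu=g/L$, where $g=1-Q(C)/Q(A)$. If it returns an eigenvector, its value is at most $(1+g)(1-g)Q(A)\le Q(A)$, and we are done. If it returns a better set, we repeat with that set.

Let $z=Q(A)/Q(C)-1$. A repetition replaces $1+z$ by at least $(1+z)(1+g/L)=1+z+z/L$. By integrality, $K^{-2}\le z\le K^2$. There are therefore $O(L\log K)$ repetitions. In each of them, $\nu$ is a rational number of polynomial size. ∎

## 6. Application to local clustering and community detection

We return to the two problems of Bühler et al. (2013), with integer weights. Seed constraints are included in the penalty $T$, and $A$ is a feasible set with $S(A)>0$.

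**Community detection.** Here $R_0(C)=\mathrm{vol}_g(C)$ and $S(C)=\sum_{i,j\in C}w_{ij}$. Since $S$ is non-decreasing, Theorem 1 applies directly.

**Corollary 2.** *For the maximum density problem with arbitrary constraints and $\gamma$ as in (1), a feasible critical set at least as dense as $A$ can be computed in polynomial time.*

**Local clustering.** Here $R_0(C)=\mathrm{cut}(C,\overline C)$ and $S(C)=\mathrm{vol}(C)\,\mathrm{vol}(\overline C)$. This denominator is not monotone, but the volume constraint makes up for that.

**Corollary 3.** *Consider the normalized cut problem with the constraint $\mathrm{vol}(C)\le k$, where $k\le\mathrm{vol}(V)/2$, and with arbitrary further constraints. If $\gamma\theta>Q(A)\,\mathrm{vol}(V)^2/4$, then a feasible critical set with $Q(C)\le Q(A)$ can be computed in polynomial time.*

*Proof.* Let $D(C)=\max\{0,\mathrm{vol}(C)-\mathrm{vol}(V)/2\}^2$. Both $D$ and $S+D$ are non-decreasing, and $S+D\le\mathrm{vol}(V)^2/4$. Apply Theorem 1 to $R/(S+D)$, with both functions multiplied by four.

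Since $D(A)=0$, condition (1) holds for this ratio. So the result $C$ is feasible, $D(C)=0$, and $\lambda=Q(C)\le Q(A)$. The intervals $[\emptyset,C]$ and $[C,V]$ are ascending for $R-\lambda(S+D)$. Adding the non-decreasing function $\lambda D$ preserves this property, so $C$ is critical for $R/S$ by Lemma 1. ∎
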